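# The Minimax Rate for the Linear Part in Partially Linear Additive Functional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the scalar coefficients of the partially linear additive functional model. The covariance operator is unknown and has eigenvalues $O(j^{-\alpha})$, $\alpha>1$. The functional part and the projection of the scalar predictors satisfy source conditions with exponents $r_1,r_2\ge-1$, where negative values allow a misspecified kernel. Let $\rho=1+(r_1+r_2)/2>0$. Under fourth-moment, bounded-kurtosis and identifiability conditions, we construct an estimator with rate $n^{-1/2}+(n^{\alpha}\log^2n)^{-\rho}$. We prove a matching minimax lower bound, including the logarithm, for the kernels of infinite rank that give the partial functional linear model. For these kernels, root-$n$ estimation is possible exactly when $\alpha\rho\ge1/2$. For every kernel, we obtain asymptotic normality when $\alpha\rho>1/2$.

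*Key words and phrases:* Higher-order U-statistic; Minimax rate; Misspecification; RKHS; Semiparametric regression.

## 1. Introduction

Semiparametric regression aims to estimate a few coefficients accurately when the rest of the model can be learned only slowly. With functional data, a basic example is the partial functional linear model of Shin (2009). It was studied in a reproducing kernel Hilbert space (RKHS) by Cui et al. (2020), and with many scalar predictors by Lv et al. (2023). A more flexible functional part is the continuously additive form of Müller et al. (2013) and McLean et al. (2014), for which Wang and Ruppert (2015) found the optimal prediction rate.

Liu et al. (2022) combined these ideas in the model
$$Y=\int_0^1F_0(t,X(t))\,dt+\mathbf Z^\top\boldsymbol\theta_0+\epsilon,\qquad \boldsymbol\theta_0\in\mathbb R^p. \tag{1.1}$$
They assume that $F_0$ and the projection of $\mathbf Z$ on the functional part have a common source exponent $r\in[0,1]$, where $r=0$ means membership of the RKHS. Their Theorem 1 gives root-$n$ consistency for $r=0$ and asymptotic normality for $r>0$. They leave open the case of a misspecified RKHS.

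We allow separate exponents $r_1,r_2\ge-1$ and put $\rho_i=1+r_i$ and $\rho=(\rho_1+\rho_2)/2>0$. Under moment conditions of the kind used in that paper, and eigenvalue decay $O(j^{-\alpha})$, we show that $\boldsymbol\theta_0$ can be estimated at the rate
$$\psi_n=n^{-1/2}+(n^\alpha\log^2n)^{-\rho}. \tag{1.2}$$
This rate is minimax already in the partial functional linear model with Gaussian data. Asymptotic normality holds when $\alpha(\rho_1+\rho_2)>1$. For comparison, the usual product-rate condition of double machine learning (Chernozhukov et al., 2018), evaluated at the optimal prediction rates, reads $\alpha^2\rho_1\rho_2>1$.

Our threshold is the analogue of the Hölder threshold of Robins et al. (2009). Liu et al. (2017) attained that threshold by estimating a Neumann series with higher-order U-statistics (Robins et al., 2008), using a fixed, bounded and well-conditioned dictionary; see also Liu et al. (2026). We borrow this device. We also borrow polynomial approximation of an inverse covariance, with its gain of the squared degree, from Kong and Valiant (2018); see also Chen et al. (2024). Verzelen and Gassiat (2018) proved lower bounds under unknown covariance by moment matching. The closest sharp result we know is that of Lu (2026). It gives the minimax rate for a linear functional when the dimension is proportional to $n$, the condition number is bounded, and the design is a linear transform of independent entries with all moments. Here the operator is compact and only four moments are available. To our knowledge, neither the upper nor the lower bound of order $(n^\alpha\log^2n)^{-\rho}$ was known.

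Section 2 gives the estimator and its properties, Section 3 gives the lower bound, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_{hs}$ for the Hilbert–Schmidt norm, and $\|\cdot\|_q$ for the $L^q(P)$ norm. The relation $\preceq$ is the order on self-adjoint operators, $(N)_j=N(N-1)\cdots(N-j+1)$, and $\mathsf C_m$ is the Chebyshev polynomial with $\mathsf C_m(\cos x)=\cos mx$.

## 2. Higher-order profiled estimator

Let $\mathcal H$ be a separable RKHS with kernel $K$, and suppose that $U=\int_0^1K(\cdot,(t,X(t)))\,dt$ is a well-defined random element of $\mathcal H$. Then
$$\iota F:=\langle F,U\rangle=\int_0^1F(t,X(t))\,dt .$$
Let $\mathcal L$ be the closure of $\iota\mathcal H$ in $L^2(P)$. The operators $T=E[U\otimes U]=\iota^*\iota$ on $\mathcal H$ and $\mathcal T=\iota\iota^*$ on $\mathcal L$ have the same nonzero eigenvalues $s_1\ge s_2\ge\cdots$. Up to the isometry $K^{-1/2}$, $T$ is the operator used by Liu et al. (2022).

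We observe $n$ i.i.d. copies of $(X,\mathbf Z,Y)$, where
$$Y=f+\mathbf Z^\top\boldsymbol\theta_0+\epsilon,\qquad f\in\mathcal L .$$
Model (1.1) with $F_0\in\mathcal H$ is the case $f=\iota F_0$. Let $\boldsymbol\gamma$ be the componentwise projection of $\mathbf Z$ on $\mathcal L$. Put $\boldsymbol\eta=\mathbf Z-\boldsymbol\gamma$, $\Sigma_1=E[\boldsymbol\eta\boldsymbol\eta^\top]$ and $\Sigma_2=E[\epsilon^2\boldsymbol\eta\boldsymbol\eta^\top]$.

Fix $p$, $\alpha>1$, $B\ge1$, and $r_1,r_2\ge-1$ with $\rho>0$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

**(A1)** $E\epsilon^4$, $E\|\mathbf Z\|^4$ and $\|\boldsymbol\theta_0\|$ are at most $B$, $E[\epsilon U]=0$, and $E[\epsilon\mathbf Z]=0$.

**(A2)** $\|\iota F\|_4^4\le B\|\iota F\|_2^4$ for all $F\in\mathcal H$, and $s_j\le Bj^{-\alpha}$ for all $j$.

**(A3)** $f=\mathcal T^{\rho_1/2}h$ for some $h\in\mathcal L$ with $\|h\|_2\le B$.

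**(A4)** Each component $\gamma_l$ equals $\mathcal T^{\rho_2/2}h_l$ for some $h_l\in\mathcal L$ with $\|h_l\|_2\le B$.

**(A5)** $\Sigma_1\succeq B^{-1}I$.

If $F_0=\sum_jb_je_j$ in the eigenbasis of $T$, then (A3) says that $\sum_jb_j^2/s_j^{r_1}\le B^2$. Thus every law covered by Theorem 1 of Liu et al. (2022) lies in $\mathcal P$ for $r_1=r_2=r$ and some $B$. When $r_2=-1$, (A4) follows from (A1). We do not assume $E[\boldsymbol\eta\mid X]=0$.

The estimator has two tuning integers, $k$ and $m$, and is built in three steps.

*Step 1 (features).* Let $V=\mathrm{span}(U_1,\dots,U_k)$, with orthogonal projection $P_V$. From the next $k'=\lceil256Bk\rceil$ observations, form $\|v\|_*=k'^{-1}\sum_i|\langle v,U_i\rangle|$. Choose a Euclidean norm $|\cdot|$ on $V$ such that
$$2\sqrt B\,\|v\|_*\le|v|\le6B\|v\|_*\qquad(v\in V). \tag{2.1}$$
For definiteness, take the solution whose Gram matrix in the Gram–Schmidt basis has least Frobenius norm. Let $(v_l)$ be an orthonormal basis for $|\cdot|$, and set $\lambda=B[256B\alpha/\{(\alpha-1)k\}]^\alpha$. Define $u=(u_{[0]},u_{[1]},u_{[2]})$ by
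$$u_{[0]}=(Y,\mathbf Z^\top)^\top,\qquad u_{[1]}=(\langle v_l,U\rangle)_l,\qquad u_{[2]}=\lambda^{-1/2}(I-P_V)U .$$
Let $S=E[u\otimes u]$, given the observations used so far, with blocks $S_{ab}$.

*Step 2 (profiling).* Define the polynomials
$$g_m(x)=\frac{1-\mathsf C_m(1-2x)}{2m^2x},\qquad q_m(x)=\frac{1-g_m(x)}x .$$
For $a,b\in\{0,2\}$, form the power series
$$R_{ab}(z)=S_{ab}-S_{a1}\sum_{i\ge0}z^i(I-S_{11})^iS_{1b},\qquad \Phi(z)=R_{00}-R_{02}\,q_m(R_{22})\,R_{20}.$$
At $z=1$, the first formula profiles out $u_{[1]}$ exactly, and the second profiles out $u_{[2]}$ approximately. Let $\Phi^J$ be the sum of the coefficients of $z^0,\dots,z^J$ in $\Phi$, where $J=\lceil400B^2\log n\rceil$. It is a polynomial in the blocks of $S$ of degree at most $J+2m$.

*Step 3 (unbiased estimation).* In each monomial of $\Phi^J$, replace the successive occurrences of $S$ by $u_{i_1}\otimes u_{i_1},u_{i_2}\otimes u_{i_2},\dots$. Average over all tuples of distinct indices among the remaining $N=n-k-k'$ observations. This gives a $(p+1)\times(p+1)$ matrix $\widehat\Omega$, and we set
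$$\widehat{\boldsymbol\theta}=\widehat\Omega_{ZZ}^{-1}\widehat\Omega_{ZY}.$$
If any step is undefined, set $\widehat{\boldsymbol\theta}=0$.

For the functional part, let $T_n=n^{-1}\sum_iU_i\otimes U_i$ and
$$\widehat F=(T_n+\mu I)^{-1}n^{-1}\sum_{i=1}^n(Y_i-\mathbf Z_i^\top\widehat{\boldsymbol\theta})U_i .$$

**Theorem 1.** *Assume (A1)–(A5). There are constants $\delta,c>0$, depending only on $(\alpha,B,p,r_1,r_2)$, for which the following hold.*

*(i) Take $k=\lfloor\delta n\rfloor$. Take $m=1$ if $\alpha\rho\ge1/2$, and $m=\lceil c\log n\rceil$ otherwise. Then*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\big(\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|>M\psi_n\big)=0 .$$

*(ii) Suppose $\alpha\rho>1/2$, and take $k=\lfloor n/\log n\rfloor$ and $m=1$. For every fixed $P\in\mathcal P$,*
$$\sqrt n(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)=\Sigma_1^{-1}n^{-1/2}\sum_{i=1}^n\boldsymbol\eta_i\epsilon_i+o_p(1)\xrightarrow{d}N(0,\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1}).$$

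*(iii) Suppose $-1<r_1\le1$, and take $\mu\asymp n^{-\alpha/(\alpha\rho_1+1)}$. With $\widehat{\boldsymbol\theta}$ from (i), or from (ii) when it applies,*
$$\|\iota\widehat F-f\|_2^2=O_p\big(n^{-\alpha\rho_1/(\alpha\rho_1+1)}\big).$$

**Remark 1.** Take $r_1=0$ and $r_2=-1$. Then $\alpha\rho=\alpha/2>1/2$. So $F_0\in\mathcal H$ suffices for asymptotic normality, with no smoothness condition on $\boldsymbol\gamma$. Since $q_1=0$, the estimator in (ii) uses neither $\alpha$ nor $r_1,r_2$.

**Remark 2.** Part (iii) follows from a standard ridge argument, as in Caponnetto and De Vito (2007). It shows that the prediction rate of Liu et al. (2022) persists for $-1<r_1<0$ and for arbitrary $\boldsymbol\gamma$.

## 3. A lower bound and an example

Let $\kappa$ be a continuous nonnegative definite kernel on $[0,1]^2$ with infinitely many positive eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$, and take
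$$K((t,x),(t',x'))=\kappa(t,t')\,xx',\qquad x,x'\in\mathbb R. \tag{3.1}$$
Then (1.1) is the partial functional linear model. Let $\mathcal P_G$ consist of the laws in $\mathcal P$ under which $(X,\mathbf Z,Y)$ is centered Gaussian.

**Theorem 2.** *Let $K$ be given by (3.1), and let $B\ge B_0(p,\alpha)$. There is a constant $c_0>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widetilde{\boldsymbol\theta}}\ \sup_{P\in\mathcal P_G}P\big(\|\widetilde{\boldsymbol\theta}-\boldsymbol\theta_0\|\ge c_0\psi_n\big)\ge\frac14 ,$$
*where the infimum is over all estimators. If $\kappa_j\asymp j^{-a}$ and $\alpha>a+1$, this remains true under the additional restriction $s_j\ge j^{-\alpha}$ for all $j$.*

For an example, take $\alpha=4$ and $r_1=r_2=r$. Liu et al. (2022) obtain asymptotic normality for $r>0$, and the product-rate condition requires $r>-3/4$. Theorem 1 gives asymptotic normality for $r>-7/8$ and root-$n$ consistency at $r=-7/8$. For the kernels (3.1), no estimator is uniformly root-$n$ consistent when $r<-7/8$. At $r=-15/16$, the minimax rate is $n^{-1/4}(\log n)^{-1/8}$.

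## 4. Conclusion

The rate (1.2) is attainable for every kernel and is minimax for the kernels (3.1). It therefore cannot be improved under (A1)–(A5) alone, although a particular nonlinear kernel might allow a faster rate.

Our estimator is a theoretical construction. Direct evaluation takes $n^{O(\log n)}$ operations, and the tuning in Theorem 1(i) uses the constants of the class. Fast computation and adaptation below the threshold remain open.

## Supplementary Material

Constants $C$ may change from line to line. In S2 and S3 they depend only on $(\alpha,B,p,r_1,r_2)$, and not on $n,k,m$ or $\delta$.

### S1. Two lemmas

Write $\|h\|_T=\|\iota h\|_2$ and $\mathcal N(\lambda)=\mathrm{tr}\{T(T+\lambda)^{-1}\}$. By (A2),
$$\mathcal N(\lambda)\le\sum_j\min(1,s_j/\lambda)\le\frac{\alpha}{\alpha-1}(B/\lambda)^{1/\alpha}. \tag{S.1}$$
The kurtosis bound in (A2) extends to $\mathcal L$ by Fatou's lemma. By Minkowski's inequality, it also gives $E\|AU\|^4\le B(E\|AU\|^2)^2$ for every bounded operator $A$.

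The first lemma is a small-ball estimate in the manner of Koltchinskii and Mendelson (2015). Its use for the span of a random sample follows the range-finding idea in Halko et al. (2011).

**Lemma 1.** *Assume the kurtosis bound in (A2), and let $\mathcal N(\lambda)\le\ell/(256B)$. With probability at least $1-C(B)\ell^{-1/2}$, for all $h$,*
$$\frac{\|h\|_T-\sqrt\lambda\|h\|}{2\sqrt B}\le\frac1\ell\sum_{i=1}^\ell|\langle h,U_i\rangle|\le\frac32\|h\|_T+\frac12\sqrt\lambda\|h\| .$$
*The value $\lambda=0$ is allowed if the space is finite dimensional and $T$ is invertible.*

*Proof.* Let $\xi=(T+\lambda)^{-1/2}U$ and
$$Q=\sup_{\|v\|\le1}\Big|\ell^{-1}\sum_i|\langle v,\xi_i\rangle|-E|\langle v,\xi\rangle|\Big| .$$
Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give $EQ\le4\{\mathcal N(\lambda)/\ell\}^{1/2}\le1/(4\sqrt B)$.

Let $Q_i'$ be $Q$ with $\xi_i$ replaced by an independent copy $\xi_i'$. If $v^*$ attains the supremum in $Q$, then $(Q-Q_i')_+\le\ell^{-1}(|\langle v^*,\xi_i\rangle|+|\langle v^*,\xi_i'\rangle|)$. The Efron–Stein inequality gives
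$$\mathrm{Var}\,Q\le\sum_iE(Q-Q_i')_+^2\le\frac4\ell E\Big\|\frac1\ell\sum_i\xi_i\otimes\xi_i\Big\|\le\frac4\ell\big\{1+(E\|\xi\|^4/\ell)^{1/2}\big\}\le C\ell^{-1/2}.$$
Hence $Q\le1/(2\sqrt B)$ with the stated probability. Hölder's inequality gives $\|h\|_T/\sqrt B\le E|\langle h,U\rangle|\le\|h\|_T$. Apply the bound on $Q$ to $v$ proportional to $(T+\lambda)^{1/2}h$. ∎

The next lemma allows U-statistics of order $\log n$ with dimension proportional to $n$. Cauchy–Schwarz alone would lose a factor $j!$.

**Lemma 2.** *Let $u_1,\dots,u_N$ be i.i.d. in a separable Hilbert space. Suppose $E\langle u,v\rangle^4\le D\|v\|^4$ for all $v$ and $E\|u\|^4\le Dk^2$, where $D\ge1$ and $k\ge2$. Put $S=E[u\otimes u]$ and $\Delta_i=u_i\otimes u_i-S$. For unit vectors $a,b$ and operators $A_l$ of norm at most one, let*
$$H(i_1,\dots,i_j)=\langle a,\Delta_{i_1}A_1\Delta_{i_2}\cdots A_{j-1}\Delta_{i_j}b\rangle .$$
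*If $1\le j\le\min(N,L\log k)$, then*
$$E\Big\{\frac1{(N)_j}\sum_{\rm distinct}H(i_1,\dots,i_j)\Big\}^2\le\frac{C(D,L)^j\,k^{j-1}}{(N)_j}.$$

*Proof.* By projection and dominated convergence, we may assume that the dimension is finite. Since $H$ is centered in each argument, the left side equals $(N)_j^{-1}\sum_\pi I_\pi$. Here $\pi$ runs over the permutations of $\{1,\dots,j\}$, and $I_\pi=E[H(1,\dots,j)H(\pi_1,\dots,\pi_j)]$.

Consider the four-index tensor $\mathcal K=E[\Delta\otimes\Delta]=E[u^{\otimes4}]-S\otimes S$. We claim that contracting any $i$ of its indices with unit vectors $x_1,\dots,x_i$ leaves a tensor with
$$\|\cdot\|_{hs}\le2Dk^{1-i/4},\qquad0\le i\le4. \tag{S.2}$$
Let $u'$ be an independent copy of $u$, so that $E\langle u,u'\rangle^4\le D^2k^2$. For $E[u^{\otimes4}]$, the squared norm is
$$E\Big[\langle u,u'\rangle^{4-i}\prod_{l\le i}\langle x_l,u\rangle\langle x_l,u'\rangle\Big]\le(D^2k^2)^{(4-i)/4}D^{i/2}=D^2k^{2-i/2},$$
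by Hölder's inequality. For $S\otimes S$, use $\|S\|\le D^{1/2}$ and $\|S\|_{hs}\le(Dk)^{1/2}$. This proves (S.2).

The number $I_\pi$ is a contraction of $j$ copies of $\mathcal K$, placed at vertices $1,\dots,j$. The edges are those of the two paths $(1,\dots,j)$ and $(\pi_1,\dots,\pi_j)$. Each edge carries an operator of norm at most one, and each of the four path ends carries a unit vector.

Contract the vertices in increasing order. Step $v$ applies a linear map from the edges joining $v$ to earlier vertices to the edges joining $v$ to later vertices, tensored with an identity. Thus $|I_\pi|$ is at most the product of the operator norms of these maps. If $i_v$ path ends lie at $v$, then (S.2) bounds the $v$th norm by $2Dk^{1-i_v/4}$. Note that $\sum_vi_v=4$.

Now suppose that $v\notin\{1,j\}$ is an interior local maximum or minimum of the sequence $\pi$. Then $i_v=0$, and the four edges at $v$ split as one earlier and three later, or the reverse. The operator norm is then at most $2Dk^{3/4}$, by (S.2) with $i=1$. So if $\pi$ has $t$ interior local extrema,
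$$|I_\pi|\le(2D)^jk^{j-1}k^{-(t-2)_+/4}.$$

Such a permutation splits into $t+1$ monotone runs. It is determined by the direction of the first run and by the run to which each value belongs. There are therefore at most $2(t+1)^j$ of them. For $t=s+2$ with $s\ge1$, the conditions $k\ge e^{j/L}$ and $k\ge2$ give
$$(s+3)^jk^{-s/4}\le\{(s+3)e^{-s/(8L)}\}^j2^{-s/8}\le(3+8L)^j2^{-s/8}.$$
Summing over $t$ gives $\sum_\pi|I_\pi|\le C^jk^{j-1}$. ∎

### S2. Proof of Theorem 1

Since $\mathcal T$ is bounded, we may replace each $\rho_i$ by $\min(\rho_i,1)$ when proving (i) and (ii), at the cost of a constant in (A3) and (A4). If this changes $\rho$, the new value still satisfies $\alpha\rho\ge\alpha/2>1/2$. We therefore assume $\rho_1,\rho_2\le1$ until the proof of (iii).

**The features.** By (S.1) and the choice of $\lambda$, Lemma 1 applies to the first $k$ observations. For $h\perp V$ the empirical average vanishes, so $\|h\|_T^2\le\lambda\|h\|^2$. Hence $\|S_{22}\|\le1$. The $j$th eigenvalue of $S_{22}$ is also at most $s_j/\lambda$, so $\mathrm{tr}\,S_{22}\le k$ by (S.1).

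Almost surely $V\perp\ker T$. Apply Lemma 1 on $V$, with $\lambda=0$, to the next $k'$ observations. It gives $\|v\|_T/(2\sqrt B)\le\|v\|_*\le3\|v\|_T/2$. Thus $3\sqrt B\|\cdot\|_T$ solves (2.1), and every solution satisfies $\|v\|_T\le|v|\le9B\|v\|_T$. Consequently
$$\beta I\preceq S_{11}\preceq I,\qquad\beta=(9B)^{-2}.$$

These statements hold with probability $1-O(k^{-1/2})$, uniformly over $\mathcal P$. From now on, we condition on the first $k+k'$ observations and assume that they hold. By (A1)–(A3), $u$ then satisfies the moment conditions of Lemma 2 with $D\le C$.

**The bias.** Let $\Pi$ be the orthogonal projection in $\mathcal L$ onto $(\iota V)^\perp$, and put $A=\lambda^{-1/2}\Pi\iota$. Since $A=A(I-P_V)$, we have $\|A\|\le1$. Let $\mathcal B=AA^*=\Pi\mathcal T\Pi/\lambda$.

Write $W=u_{[0]}$. Its projection on $\mathcal L$ is $w=(f+\boldsymbol\gamma^\top\boldsymbol\theta_0,\boldsymbol\gamma^\top)^\top$. Let $\Omega=E[(W-w)(W-w)^\top]$, so that $\Omega_{ZZ}=\Sigma_1$ and $\Omega_{ZY}=\Sigma_1\boldsymbol\theta_0$.

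The blocks $R_{ab}(1)$ are second moments of residuals after regression on $u_{[1]}$. Therefore $R_{22}(1)=A^*A$, the columns of $R_{20}(1)$ are $A^*w_a$, and $R_{00}(1)=\Omega+(\langle\Pi w_a,\Pi w_b\rangle)_{a,b}$. Since $Aq_m(A^*A)A^*=I-g_m(\mathcal B)$,
$$\Phi(1)=\Omega+\big(\langle\Pi w_a,g_m(\mathcal B)\Pi w_b\rangle\big)_{a,b}. \tag{S.3}$$

The identity $g_m(\sin^2x)=\sin^2(mx)/(m\sin x)^2$ shows that $0\le g_m(x)\le\min\{1,1/(m^2x)\}$ on $[0,1]$. Put $G=g_m(\mathcal B)^{1/2}\Pi$. Then $\|G\|\le1$ and $\|G\mathcal T^{1/2}\|^2=\lambda\|\mathcal Bg_m(\mathcal B)\|\le\lambda/m^2$. For $\varrho\in[0,1]$, Hölder's inequality for the spectral measure of $\mathcal T$ gives
$$\|\mathcal T^{\varrho/2}G^*x\|\le\|\mathcal T^{1/2}G^*x\|^\varrho\|G^*x\|^{1-\varrho}\le(\lambda/m^2)^{\varrho/2}\|x\| .$$
By (S.3), the $l$th entry of $\Phi(1)_{ZY}-\Phi(1)_{ZZ}\boldsymbol\theta_0$ is $\langle G\gamma_l,Gf\rangle$. Thus (A3) and (A4) yield
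$$\Phi(1)_{ZZ}\succeq\Sigma_1,\qquad\|\Phi(1)_{ZY}-\Phi(1)_{ZZ}\boldsymbol\theta_0\|\le C(\lambda/m^2)^\rho. \tag{S.4}$$

**The stochastic error.** Replace $S$ by $S+\mathcal E$ in $\Phi(z)$ and expand, keeping $I-S_{11}$ as a single factor. Each term has the form $z^iA_0\mathcal EA_1\cdots\mathcal EA_j$ with fixed operators $A_l$. Call $\prod_l\|A_l\|$ its weight, and let $W_{ij}$ be the total weight of the terms with given $(i,j)$.

Since $\|S\|\le C$, the weights in each $R_{ab}$ have a generating function in $(z,e)$ dominated by
$$(C+e)+\frac{(C+e)^2}{1-z(1-\beta+e)} .$$
This is bounded at $z_0=1+\beta/2$ and $e_0=\beta/4$. Each product in $\Phi$ contains at most $m$ factors $R_{ab}$. The coefficients of $\mathsf C_m(1-2x)$ alternate in sign, so the absolute coefficients of $q_m$ sum to at most $\mathsf C_m(3)\le6^m$. Hence
$$\sum_{i,j}W_{ij}z_0^ie_0^j\le C^m. \tag{S.5}$$
As $z_0^{-J}\le n^{-2}$, it follows that
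$$\|\Phi^J-\Phi(1)\|\le C^mn^{-2},\qquad\sum_{i>J}W_{i1}\le C^mn^{-2}. \tag{S.6}$$

Substitute $u_i\otimes u_i=S+\Delta_i$ in Step 3. This gives $\widehat\Omega=\Phi^J+\sum_{j=1}^{J+2m}\widehat D_j$. Here $\widehat D_j$ collects the terms with $i\le J$ and $j$ factors $\mathcal E$, with these factors replaced by $\Delta_{i_1},\dots,\Delta_{i_j}$ and averaged over distinct indices.

Suppose that $m\le\log n$, $\sqrt n\le k\le\delta n$ and $N\ge n/2$. Then $J+2m\le L\log k$ with $L=L(B)$, and $(N)_j\ge(n/4)^j$ for large $n$. Lemma 2, (S.5) and Minkowski's inequality give
$$(E\|\widehat D_j\|^2)^{1/2}\le C^mC_1^j\,n^{-1/2}(k/n)^{(j-1)/2}, \tag{S.7}$$
where $C_1$ does not depend on $\delta$. Choose $\delta\le(2C_1)^{-2}$, small enough that $N\ge n/2$. Summing (S.7) and using (S.6), we obtain
$$(E\|\widehat\Omega-\Phi(1)\|^2)^{1/2}\le C^mn^{-1/2}. \tag{S.8}$$

**Proof of (i).** If $\alpha\rho<1/2$, choose $c\le1/2$ with $c\log C<1/2-\alpha\rho$, where $C$ is the constant in (S.8). In both cases, the right side of (S.8) is $O(\psi_n)$. By (S.4) and (A5), $\|\widehat\Omega_{ZZ}^{-1}\|\le2B$ with probability tending to one. Now
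$$\widehat{\boldsymbol\theta}-\boldsymbol\theta_0=\widehat\Omega_{ZZ}^{-1}(\widehat\Omega_{ZY}-\widehat\Omega_{ZZ}\boldsymbol\theta_0),$$
and $(\lambda/m^2)^\rho=O(\psi_n)$ because $\lambda\asymp n^{-\alpha}$. All bounds are uniform over $\mathcal P$, which proves (i).

**Proof of (ii).** Here $\Phi(1)=S_{00}-S_{01}S_{11}^{-1}S_{10}=\Gamma S\Gamma^*$, where $\Gamma=(I,-S_{01}S_{11}^{-1},0)$. Its derivative in the direction $\mathcal E$ is $\Gamma\mathcal E\Gamma^*$. Since $k/n\to0$, (S.7) shows that $\sum_{j\ge2}\widehat D_j=o_p(n^{-1/2})$. Together with (S.6), this gives
$$\widehat\Omega=N^{-1}\sum_i(\Gamma u_i)(\Gamma u_i)^\top+o_p(n^{-1/2}),\qquad\Gamma u=W-w+\Pi w .$$
Therefore
$$\widehat\Omega_{ZY}-\widehat\Omega_{ZZ}\boldsymbol\theta_0=N^{-1}\sum_i(\boldsymbol\eta+\Pi\boldsymbol\gamma)_i(\epsilon+\Pi f)_i+o_p(n^{-1/2}).$$

For $g\in\mathcal L$ and $F\in\mathcal H$, we have $\|\Pi g\|_2\le\|g-\iota F\|_2+\sqrt\lambda\|F\|$. So $\Pi f$ and $\Pi\boldsymbol\gamma$ tend to zero in $L^2$, and hence in $L^4$ by (A2). The difference between the summand and $\boldsymbol\eta\epsilon$ thus has variance $o(1)$. Its mean is $O(\lambda^\rho)=o(n^{-1/2})$ by (S.4). Finally, $\widehat\Omega_{ZZ}\to\Sigma_1$ in probability, $N/n\to1$, and $E[\boldsymbol\eta\epsilon]=0$. The central limit theorem completes the proof of (ii).

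**Proof of (iii).** Now $0<\rho_1\le2$. By (S.1), $\mathcal N(\mu)=o(n)$. Lemma 1 and Cauchy–Schwarz then give $T+\mu\preceq C(T_n+\mu)$ with probability tending to one.

Let $F_\mu=(T+\mu)^{-1}\iota^*f$, so that $\|f-\iota F_\mu\|_2^2\le B^2\mu^{\rho_1}$. The variable $e=\epsilon+f-\iota F_\mu$ satisfies $\|e\|_4\le C$ and $E[eU]=\mu F_\mu$. Moreover,
$$(T_n+\mu)(\widehat F-F_\mu)=\frac1n\sum_i(e_iU_i-\mu F_\mu)-\frac1n\sum_iU_i\mathbf Z_i^\top(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0).$$
Apply $(T_n+\mu)^{-1/2}$ to both sides. The first term has squared norm $O_p(\mathcal N(\mu)/n)$, because $E[e^2\|(T+\mu)^{-1/2}U\|^2]\le C\mathcal N(\mu)$. The second has squared norm at most $n^{-1}\sum_i\|\mathbf Z_i\|^2\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|^2=O_p(\psi_n^2)$. Thus
$$\|\iota\widehat F-f\|_2^2=O_p\{\mu^{\rho_1}+\mu^{-1/\alpha}/n+\psi_n^2\}.$$
Since $\psi_n^2=O(n^{-1}+n^{-\alpha\rho_1})$, (iii) follows. ∎

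### S3. Proof of Theorem 2

We may take $p=1$, since further coordinates of $\mathbf Z$ can be independent standard normal variables with zero coefficients.

If $\alpha\rho\ge1/2$, take $X=0$, independent standard normal $Z$ and $\epsilon$, and $\theta_0=\pm n^{-1/2}/4$. The Kullback–Leibler divergence between the two samples is $1/8$, and the two-point argument proves the bound.

Now suppose $\alpha\rho<1/2$, so that $\rho_1,\rho_2<1$. Put
$$d=400n,\qquad m=\lceil\log n\rceil,\qquad\lambda_0=d^{-\alpha},\qquad\omega=c_1(\lambda_0/m^2)^\rho\asymp\psi_n,$$
where $c_1>0$ is a small constant. We use the standard fact that the singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, lie within $\sqrt a+x$ of $\sqrt b$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**A rational function.** For $1\le l\le m$, let $\vartheta_l=(2l-1)\pi/(4m)$ and $\tau_l=\tan^2\vartheta_l$. Then $(2m)^{-2}\le\tau_l\le(2m)^2$. The zeros of $\mathsf C_m$ are $\cos2\vartheta_l$, and computing residues gives
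$$\varphi(t):=\frac1{\mathsf C_m\{(1+t)/(1-t)\}}=(-1)^m+\sum_{l=1}^m\frac{\nu_l\tau_l}{t+\tau_l},\qquad\nu_l=\frac{(-1)^{l-1}}{m\sin\vartheta_l\cos\vartheta_l}.$$
Since $|\mathsf C_m(y)|\ge|y|^m$ for $|y|\ge1$,
$$\varphi(0)=1,\qquad|\varphi(t)|\le9^{-m}\le n^{-2}\quad\text{for }t\in[0.8,1.25]. \tag{S.9}$$
Splitting the next sum at $\vartheta_l=\pi/4$ and using $\rho>0$, we find
$$\sum_l|\nu_l|\tau_l^{-\rho}\le Cm^{2\rho}\sum_{l\le m}l^{-1-2\rho}+Cm^{-2\rho}\sum_{l\le m}l^{2\rho-1}\le Cm^{2\rho}.$$

Define $a,b\in\mathbb R^m$, with $a_l>0$ and $b_l$ of the same sign as $\nu_l$, by
$$a_l^2=c_1m^{-2\rho}|\nu_l|\tau_l^{-\rho}(\lambda_0\tau_l)^{\rho_1},\qquad b_l^2=c_1m^{-2\rho}|\nu_l|\tau_l^{-\rho}(\lambda_0\tau_l)^{\rho_2}.$$
Then
$$a_lb_l=\omega\nu_l,\qquad\sum_la_l^2(\lambda_0\tau_l)^{-\rho_1}\le Cc_1,\qquad\sum_lb_l^2(\lambda_0\tau_l)^{-\rho_2}\le Cc_1. \tag{S.10}$$
For large $n$ we have $\lambda_0\tau_l\le1$. So for small $c_1$ we have $\|a\|^2,\|b\|^2\le1/8$ and $\omega\le1/2$.

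**The hypotheses.** Let $\sigma=\pm1$ and $\mathbf V=(v_1,\dots,v_m)\in\mathbb R^{d\times m}$. Let $(Y,Z,\xi)\in\mathbb R^{2+d}$ be centered Gaussian, with precision matrix $\Theta$ given by the quadratic form
$$y^2+z^2+2\sigma(-1)^m\omega yz+\|x\|^2+\sum_l(a_ly+\sigma b_lz+v_l^\top x)^2 .$$
Then $\Theta\succeq I/2$. Changing $\sigma$ amounts to changing the sign of $Z$, so $\det\Theta$ does not depend on $\sigma$.

Let $\chi_j$ be the orthonormal eigenfunctions of $\kappa$, and set $X=\sqrt{\lambda_0}\sum_{j\le d}\kappa_j^{-1/2}\xi_j\chi_j$. The functions $e_j(t,x)=\sqrt{\kappa_j}\chi_j(t)x$ are orthonormal in $\mathcal H$, and $U=\sqrt{\lambda_0}\sum_{j\le d}\xi_je_j$. Observing $X$ is equivalent to observing $\xi$.

By (S.9) and (S.10), $\Theta_{YZ}=\sigma\omega\varphi(0)=\sigma\omega$. Gaussian conditioning gives
$$\theta_0=-\frac{\sigma\omega}{1+\|a\|^2},\qquad f=-\frac{(\mathbf Va)^\top\xi}{1+\|a\|^2},\qquad\gamma=-\sigma\frac{\{(1+\|a\|^2)\mathbf Vb-\omega\mathbf Va\}^\top\xi}{(1+\|a\|^2)(1+\|b\|^2)-\omega^2}. \tag{S.11}$$
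In particular, $\theta_0$ does not depend on $\mathbf V$.

Let $\Lambda=\mathrm{Cov}(\xi)$, let $\mathbf w=(a,\sigma b)\in\mathbb R^{m\times2}$, and let $\Theta_0\succeq I/2$ be the $(Y,Z)$ block of $\Theta$. The Schur complement formula gives
$$\Lambda^{-1}=I+\mathbf V(I-\mathbf w\Theta_0^{-1}\mathbf w^\top)\mathbf V^\top\succeq I+\tfrac12\mathbf V\mathbf V^\top. \tag{S.12}$$
Thus $\Lambda\preceq I$, and $\Lambda$ is the identity on a subspace of dimension at least $d-m$. It follows that $s_j\le j^{-\alpha}$. Also $E\eta^2\ge1/\Theta_{ZZ}\ge8/9$. So (A1), (A2) and (A5) hold for every $\mathbf V$ once $B_0$ is large.

Under both hypotheses, give $\mathbf V$ the prior density proportional to
$$(\det\Theta)^{-n/2}\exp\Big(-\frac d2\sum_l\tau_l\|v_l\|^2\Big).$$
This is integrable because $\Theta\succeq I/2$. Let $Q_\sigma$ be the resulting law of the data $(\mathbf y,\mathbf z,\Xi)$, where $\Xi\in\mathbb R^{n\times d}$ has rows $\xi_i^\top$.

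**The mixtures are close.** The determinant in the prior cancels the one in the likelihood. With $\mathbf t_l=a_l\mathbf y+\sigma b_l\mathbf z$, the joint density of $\mathbf V$ and the data is proportional to
$$\exp\Big[-\tfrac12\Big\{\|\mathbf y\|^2+\|\mathbf z\|^2+2\sigma(-1)^m\omega\,\mathbf y^\top\mathbf z+\|\Xi\|_{hs}^2+\sum_l\big(\|\mathbf t_l+\Xi v_l\|^2+d\tau_l\|v_l\|^2\big)\Big\}\Big]. \tag{S.13}$$
The normalizing constant is the same for both signs.

Put $\mathbf G=\Xi\Xi^\top/d$. Integration over $v_l$ produces $\exp\{-\frac12\tau_l\mathbf t_l^\top(\mathbf G+\tau_l)^{-1}\mathbf t_l\}$, times a determinant that does not involve $\sigma$. Since $a_lb_l=\omega\nu_l$, we obtain the exact formula
$$\log\frac{dQ_+}{dQ_-}=-2\omega\,\mathbf y^\top\varphi(\mathbf G)\mathbf z. \tag{S.14}$$

Given $\mathbf V$, (S.12) shows that $\Xi\Xi^\top$ lies between two standard Wishart matrices with $d-m$ and $d$ degrees of freedom. Apply the singular value bound with $x=\sqrt n$. With probability tending to one, uniformly in $\mathbf V$, the spectrum of $\mathbf G$ lies in $[0.8,1.25]$ and $\|\mathbf y\|^2,\|\mathbf z\|^2\le3n$. By (S.9), the right side of (S.14) is then $O(1/n)$. Hence the total variation distance between $Q_+$ and $Q_-$ tends to zero.

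**The prior concentrates on the class.** By (S.13), the vectors $\sqrt{d\tau_l}\,v_l$ are independent Gaussian given the data. Their covariances are $d\tau_l(d\tau_l+\Xi^\top\Xi)^{-1}\preceq I$. Their means are $-\sqrt{d\tau_l}(d\tau_l+\Xi^\top\Xi)^{-1}\Xi^\top\mathbf t_l$, of norm at most $\|\mathbf t_l\|/2$.

With probability tending to one, the matrix of means thus has Hilbert–Schmidt norm at most $\sqrt n$. By Anderson's inequality and the singular value bound, the centered matrix has operator norm at most $2\sqrt d$ with probability tending to one. Integrating out the data, we see that
$$\mathbf V^\top\mathbf V\preceq9\,\mathrm{diag}(\tau_1^{-1},\dots,\tau_m^{-1}) \tag{S.15}$$
with prior probability tending to one.

Assume (S.15), and let $\varrho\in[0,1]$. Use (S.12) and the operator monotonicity of powers in $[0,1]$. This gives
$$\mathbf V^\top\Lambda^{1-\varrho}\mathbf V\preceq2\mathbf V^\top(I+\mathbf V\mathbf V^\top)^{\varrho-1}\mathbf V\preceq2(\mathbf V^\top\mathbf V)^\varrho\preceq18\,\mathrm{diag}(\tau_l^{-\varrho}).$$
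Hence, for $x\in\mathbb R^m$,
$$\big\|\mathcal T^{-\varrho/2}\{(\mathbf Vx)^\top\xi\}\big\|_2^2=\lambda_0^{-\varrho}x^\top\mathbf V^\top\Lambda^{1-\varrho}\mathbf Vx\le18\sum_lx_l^2(\lambda_0\tau_l)^{-\varrho}.$$
In addition,
$$\omega^2\sum_la_l^2(\lambda_0\tau_l)^{-\rho_2}\le\omega^2\|a\|^2(4m^2/\lambda_0)^{\rho_2}\le c_1^2 .$$
Together with (S.10) and (S.11), these bounds prove (A3) and (A4) for small $c_1$.

**Completion of the proof.** Both priors give $\mathcal P_G$ probability $1-o(1)$, the mixtures are at total variation distance $o(1)$, and the two values of $\theta_0$ differ by at least $16\omega/9$. So every estimator errs by at least $8\omega/9$ with probability at least $1/2-o(1)$ under some law in $\mathcal P_G$. This proves the first assertion.

For the second, carry out either construction using only the even-numbered eigenfunctions. Then add to $X$ the process $\sum_jj^{-\alpha/2}\kappa_{2j-1}^{-1/2}\xi_j'\chi_{2j-1}$, where the $\xi_j'$ are standard normal and independent of everything else. The series converges in $L^2$ because $\alpha>a+1$. It carries no information about $\sigma$, and it leaves $f$, $\gamma$ and their source norms unchanged. The eigenvalues now satisfy $j^{-\alpha}\le s_j\le2^\alpha j^{-\alpha}$, so it suffices to take $B_0\ge2^\alpha$. ∎
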